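# LEAST FAVORABLE DISTRIBUTIONS FOR MANY ORDERED NORMAL MEANS: FROM STUDENT'S LAW TO RANDOM MATRICES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** – Korányi and MacGibbon solved, to second order and in fixed dimension, the minimax problem for a normal mean with ordered coordinates in a ball of large radius $t$. We let the dimension $n$ grow as well, with identity covariance and quadratic loss, and find the limit laws of the exact least favorable priors. We show (1) that if $t/n^{3/2}\to\infty$, the rescaled coordinates obey the semicircle law and have the empirical gap statistics of the Gaussian unitary ensemble, with Tracy–Widom fluctuations at the edge when $t\ge n^{7/2}\log n$, (2) that if $t/n^{3/2}$ has a finite positive limit they obey a different law, given by a variational problem, while if $\log^8 n\ll t\ll n^{3/2}$ they obey Student's law with two degrees of freedom, and (3) that for $t\gg\log^2 n$ the same variational problem gives the minimax risk to first order, and that one estimator attains this risk asymptotically for all $t\ge\log^3 n$. The integrand of the variational problem is defined by a limit and is not obtained in closed form.

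*AMS classification:* Primary 62C20; secondary 62F30; 60B20

*Keywords:* Least favorable prior distribution; Order restrictions; Minimax risk; Semicircle law; Sine process

**RÉSUMÉ.** – Nous étudions les lois *a priori* les moins favorables pour $n$ moyennes gaussiennes ordonnées dans une boule de rayon $t$, lorsque $n\to\infty$. Si $t/n^{3/2}\to\infty$, les coordonnées renormalisées suivent la loi du demi-cercle, et leurs espacements empiriques sont ceux de l'ensemble unitaire gaussien. Si $\log^8 n\ll t\ll n^{3/2}$, elles suivent la loi de Student à deux degrés de liberté. Un problème variationnel décrit la transition et donne, pour $t\gg\log^2 n$, un équivalent du risque minimax.

## 1. Introduction

Suppose that the components of an unknown mean are ordered and of limited total size. One would like to know how small the worst-case error of an estimator can be made, and which configurations of the means are responsible for that error. The minimax risk answers the first question and the least favorable prior the second. We study both when there are many means.

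We observe $X=\theta+Z$, where $Z$ is standard normal in $\mathbb R^n$, with density $\phi_n$. An estimator $\delta$ has risk $R(\delta,\theta)=E_\theta|\delta(X)-\theta|^2$, and the minimax risk of a set $\Omega$ is $\rho(\Omega)=\inf_\delta\sup_{\theta\in\Omega}R(\delta,\theta)$. The Bayes risk of a prior $G$ is $r(G)=\inf_\delta\int R(\delta,\theta)\,G(d\theta)$. For compact $\Omega$ there are a minimax estimator and a *least favorable* prior, that is, a prior on $\Omega$ with $r(G)=\rho(\Omega)$ (Wald [24]). Brown's identity [6] reads

$$r(G)=n-I(G*\phi_n),\qquad I(g)=\int|\nabla g|^2/g. \tag{1}$$

Least favorable priors are rarely known exactly; short intervals are an exception (Casella and Strawderman [7]). Levit [14] and Bickel [4] found that on a large domain they are approximated by the square of the principal Dirichlet eigenfunction. Korányi and MacGibbon [12] carried this out for the intersection of a ball with a chamber of a reflection group. Up to reversing the coordinates, their domain for the simple order is

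$$\mathcal A=\{x\in\mathbb R^n:\ |x|\le1,\ x_1\le\dots\le x_n\}. \tag{2}$$

Write $\rho(n,t)=\rho(t\mathcal A)$, $\nu=(n^2-2)/2$ and $\Pi(x)=\prod_{i<j}(x_j-x_i)$, and let $k_\nu$ be the first positive zero of the Bessel function $J_\nu$. For fixed $n$ and $t\to\infty$ they obtain

$$\rho(n,t)=n-4k_\nu^2t^{-2}+o(t^{-2}), \tag{3}$$

and the rescaled least favorable priors tend to the density on $\mathcal A$ proportional to $|x|^{-2\nu}J_\nu(k_\nu|x|)^2\,\Pi(x)^2$.

In growing dimension, exact asymptotic risks are known for ellipsoids (Pinsker [20]) and $\ell_p$ balls (Donoho and Johnstone [10]). There, priors with independent coordinates are nearly least favorable. Order constraints [21] tie neighbouring coordinates together. Without the ball the minimax risk is simply $n$ (see Marchand and Strawderman [17]). For bounded monotone sequences its order of magnitude is known (Zhang [26], Chatterjee, Guntuboyina and Sen [8]), and Neykov [19] determines it up to constant factors for every bounded convex set. These results do not describe the least favorable prior.

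The factor $\Pi^2$ above is also the interaction between the eigenvalues of the Gaussian unitary ensemble (GUE). This suggests asking whether the hardest configurations of many ordered means really look like the spectrum of a random matrix, and what they look like when they do not. The answer depends on

$$s=t/n^{3/2},$$

which is the order of the gap between neighbours when $n$ means of total norm $t$ are evenly spaced.

Let $b(m,L)$ be the minimax risk of the *box* $\{0\le\theta_1\le\dots\le\theta_m\le L\}$, with $b(0,L)=0$. Define

$$f(p)=\lim_{L\to\infty}L^{-1}\,b(\lfloor pL\rfloor,L),\qquad p\ge0, \tag{4}$$

$$\Phi(s)=\max\Big\{\int f(p(u))\,du:\ p\ge0,\ \int p=1,\ \int u^2p(u)\,du\le s^2\Big\}. \tag{5}$$

We show in Section 3 that the limit (4) exists and that $\kappa=\lim_{p\to\infty}p^{-1/3}f(p)$ is finite and positive. We also show that (5) has a unique maximizer $p_s$, which is even, unimodal and compactly supported. For $s<1$ put $\Lambda=\frac23\log(1/s)=\log(n/t^{2/3})$.

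Let $\sigma(x)=(2\pi)^{-1}\sqrt{(4-x^2)_+}$ be the semicircle density. The *sine process* is the determinantal point process with kernel $\sin\pi(u-v)/(\pi(u-v))$. Let $\mathcal G_l$ be the law of its $l$ successive gaps following a typical point, in the Palm sense.

**THEOREM 1.1.** – *Let $n\to\infty$ and $t=t_n$. Draw $\theta$ from a least favorable prior on $t\mathcal A$, and put $y_i=\sqrt n\,\theta_i/t$. The empirical distributions below converge weakly, in probability.*

(i) *If $s\to\infty$, then for each fixed $l$ the empirical distribution of*

$$\big(y_i,\ n(y_{i+1}-y_i),\dots,n(y_{i+l}-y_{i+l-1})\big),\qquad 1\le i\le n-l,$$

*tends to the law of $(\xi,\gamma/\sigma(\xi))$, where $\xi$ has density $\sigma$ and $\gamma\sim\mathcal G_l$ is independent of $\xi$. If $t\ge n^{7/2}\log n$, then in addition $n^{2/3}(y_n-2)$ converges in law to the Tracy–Widom distribution of the GUE.*

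(ii) *If $s\to s_0\in(0,\infty)$, the empirical distribution of the $y_i$ tends to the law with density $s_0\,p_{s_0}(s_0x)$. This is not a semicircle law.*

(iii) *If $s\to0$ and $t/\log^8n\to\infty$, the empirical distribution of the $\sqrt\Lambda\,y_i$ tends to Student's law with two degrees of freedom, whose density is $(2+x^2)^{-3/2}$.*

**THEOREM 1.2.** – *If $n\to\infty$ and $t/\log^2n\to\infty$, then $\rho(n,t)\sim n\Phi(s)$. If also $s\to0$, then*

$$\rho(n,t)\sim\kappa\,\big(t\log(n/t^{2/3})\big)^{2/3}. \tag{6}$$

*There are estimators $\delta_n$, not depending on $t$, such that $\sup_{\theta\in t\mathcal A}R(\delta_n,\theta)/\rho(n,t)\to1$ uniformly in $t\ge\log^3n$.*

Part (iii) has a classical interpretation. For fixed $0<u<1$ it says that, in probability,

$$\frac{\sqrt{n\Lambda}}{t}\,\theta_{\lceil un\rceil}\to\frac{2u-1}{\sqrt{2u(1-u)}} .$$

Up to scale, this is the limiting shape of the maximin contrast that Abelson and Tukey [1] introduced for testing against ordered alternatives. As $t$ passes $n^{3/2}$, the hardest signal thus changes from the Abelson–Tukey shape to the spectrum of a random matrix.

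Several ideas in the proofs are borrowed. Antisymmetric extension across the walls is used in [12], and is Girardeau's correspondence [11] between impenetrable particles and free fermions. Agerskov, Reuvers and Solovej [2] compare dilute one-dimensional gases with free fermions. The limit (4) is a thermodynamic limit in the sense of Ruelle [22], and (5) is a local density approximation, as in Lieb, Seiringer and Yngvason [16]. The link between these ideas and the minimax problem is made in Proposition 2.1 and Lemma 3.2.

The letter $C$ denotes constants that may change from line to line. They are absolute unless we say otherwise.

## 2. Least favorable prior distributions above the critical radius and the eigenvalues of random matrices

Let $\mathcal C=\{x_1<\dots<x_n\}$. The marginal density of $X$ does not vanish on the walls of $\mathcal C$. For large $n$, almost all of its mass may lie outside $\mathcal C$, so we cannot simply cut it off. We move the mass into $\mathcal C$ instead.

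**PROPOSITION 2.1.** – *Let $n\ge2$, $K\ge2$ and $v=(1,2,\dots,n)$. Let $\theta$ have a compactly supported prior $G$ on $\overline{\mathcal C}$. There is a function $Y$ of $X$, with values in $\mathcal C$, whose marginal density is $\psi^2$ with $0\le\psi\in H^1_0(\mathcal C)$, and*

$$|Y-\theta-Kv|\le|Z|, \tag{7}$$

$$2\|\nabla\psi\|_2\le\sqrt{n-r(G)}+C\sqrt n\,e^{-K^2/64}. \tag{8}$$

*Proof.* – Define vectors $d_i$ by $(x|d_i)=x_{i+1}-x_i$ for $1\le i<n$. Put $w(g)=(1-g)_+^4/g$ for $g>0$, and

$$S(y)=y-\sum_iw\big((y|d_i)\big)\,d_i,\qquad y\in\mathcal C .$$

This is the gradient of $|y|^2/2+\sum_i\int_{(y|d_i)}^\infty w$, which tends to infinity at the walls and has Hessian

$$S'(y)=\mathrm{Id}-\sum_iw'\big((y|d_i)\big)\,d_id_i^{T}\ \ge\ \mathrm{Id}.$$

Hence $S$ is a $C^3$ diffeomorphism of $\mathcal C$ onto $\mathbb R^n$ with 1-Lipschitz inverse. Set $Y=S^{-1}(X+Kv)$. Since $S$ fixes $\theta+Kv$, we have (7).

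Write $g_i=(Y|d_i)$ and $w_i=w(g_i)$, with $w_0=w_n=0$. We claim that

$$\Pr(w_i>x)\le Ce^{-x-K^2/16},\qquad x\ge0. \tag{9}$$

If $w_j>0$ then $g_j<1$, and the equation $S(Y)=X+Kv$ gives

$$2w_j-w_{j-1}-w_{j+1}=g_j-K-(\theta|d_j)-(Z|d_j)\le-K/2-(Z|d_j).$$

Suppose $w_i>0$, and let $i-a$ and $i+a'$ be the nearest indices on either side at which $w$ vanishes. Let $c_j\ge0$ vanish outside $(i-a,i+a')$, equal $aa'/(a+a')$ at $i$, and be linear in between. Multiply the last inequality by $c_j$ and sum by parts. With $q=aa'/2=\sum_jc_j$, we get

$$w_i\le-Kq/2-\sum_jc_j(Z|d_j).$$

For fixed $a,a'$ the last sum is centered normal, with variance $aa'/(a+a')\le q$. The right side therefore exceeds $x$ with probability at most

$$\exp\big(-(x+Kq/2)^2/(2q)\big)\le\exp(-x-K^2aa'/16).$$

Summing over $a,a'\ge1$ proves (9).

Let $m=G*\phi_n$ and $\zeta=\nabla\log m(X)=-E(Z\mid X)$. Then $E|\zeta|^2=n-r(G)$ by (1), and $E(\zeta|d_i)^4\le12$ by Jensen's inequality. The density of $Y$ is $\psi^2(y)=m(S(y)-Kv)\det S'(y)$. Consequently

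$$\nabla\log\psi^2(Y)=\zeta+\sum_ia_id_i,\qquad a_i=-w'(g_i)(\zeta|d_i)-w''(g_i)\big(d_i\,\big|\,S'(Y)^{-1}d_i\big).$$

The last inner product lies in $[0,2]$, and $|w'|+|w''|\le C(1+w)^3\mathbf 1_{w>0}$. By (9) and the Cauchy–Schwarz inequality, $Ea_i^2\le Ce^{-K^2/32}$. Since $|\sum a_id_i|^2\le4\sum a_i^2$, (8) follows.

Finally, $Eg_i^{-2}\le CE(1+w_i)^2<\infty$. Thus $\psi\in H^1(\mathcal C)$ and $\psi/\operatorname{dist}(\cdot,\partial\mathcal C)\in L^2$, which implies $\psi\in H_0^1(\mathcal C)$. $\square$

We shall use the estimate $2k_\nu=n^2(1+O(n^{-4/3}))$, which follows from $k_\nu=\nu+O(\nu^{1/3})$ (Watson [25]).

**COROLLARY 2.1.** – *For $n\ge2$ and $s\ge2$, with $\varepsilon=\sqrt{\log s}/s$,*

$$(1-C\varepsilon)\frac{4k_\nu^2}{t^2}\le n-\rho(n,t)\le\Big(\frac{t^2}{4k_\nu^2}+\frac1n\Big)^{-1}. \tag{10}$$

*Proof.* – By [12], the principal Dirichlet eigenvalue of $t\mathcal A$ is $k_\nu^2/t^2$. The square $g$ of the normalized eigenfunction therefore has $I(g)=4k_\nu^2/t^2$. The upper bound follows from (1) and the Blachman–Stam inequality $1/I(g*\phi_n)\ge1/I(g)+1/n$ [5].

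For the lower bound, apply Proposition 2.1 to a least favorable prior, with $K=16\sqrt{\log s}$. Put $T=t+3Kn^{3/2}=t(1+48\varepsilon)$. Let $0\le\chi\le1$ be 1-Lipschitz, equal to $1$ for $|y|\le t+2Kn^{3/2}$ and to $0$ for $|y|\ge T$. By (7),

$$\Pr(|Y|>t+2Kn^{3/2})\le\Pr(|Z|^2>K^2n)\le(\sqrt2\,e^{-K^2/4})^n\le s^{-8}.$$

So $\psi_1=\chi\psi$ belongs to $H^1_0$ of the interior of $T\mathcal A$, satisfies $\|\psi_1-\psi\|_2\le s^{-4}$, and

$$2\max(\|\nabla\psi\|_2,\|\nabla\psi_1\|_2)\le\sqrt{n-\rho(n,t)}+C\sqrt n\,s^{-4}\le\frac{2k_\nu}t(1+C\varepsilon). \tag{11}$$

Here we used that $k_\nu/t$ is of order $\sqrt n/s$. Combining the first inequality with $\|\nabla\psi_1\|_2\ge k_\nu\|\psi_1\|_2/T$ gives the lower bound. $\square$

*Proof of Theorem 1.1(i).* – We keep $K,Y,\psi,\psi_1$ from the last proof and put $\eta=\sqrt n\,Y/t$. We first show that $\eta$ is close to the ground state of $n$ fermions in a harmonic well, and then read off its local statistics.

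*Step 1: few states are wrongly occupied.* Extend the square root of the density of $\eta$ antisymmetrically to $\mathbb R^n$, and normalize it to a unit vector $\Psi$. Since $\psi\in H_0^1(\mathcal C)$, we have $\Psi\in H^1(\mathbb R^n)$. By (7) and (11),

$$E|\eta|^2\le(1+o(1))\,n,\qquad 4\|\nabla\Psi\|_2^2\le(1+o(1))\,n^3 .$$

Let $\Gamma$ be the operator on $L^2(\mathbb R)$ with kernel $n\int\Psi(x,z)\Psi(x',z)\,dz$, where $z\in\mathbb R^{n-1}$. We recall its standard interpretation [15]. Expand $\Psi$ in the exterior products of an orthonormal basis containing a vector $e$. Then $(e|\Gamma e)$ is the sum of the squared coefficients of the products in which $e$ occurs. In particular $0\le\Gamma\le1$ and $\operatorname{tr}\Gamma=n$.

The operator $-n^{-1}d^2/dx^2+nx^2/4$ has eigenvalues $j+\frac12$ for $j\ge0$, and its eigenfunctions are Hermite functions. Let $\gamma_j\in[0,1]$ be the diagonal entries of $\Gamma$ in this basis. As $\sum\gamma_j=n$,

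$$0\le\sum_j\big|j+\tfrac12-n\big|\,\big|\gamma_j-\mathbf 1_{j<n}\big|=\frac1n\|\nabla\Psi\|_2^2+\frac n4E|\eta|^2-\frac{n^2}2=o(n^2). \tag{12}$$

Let $P$ project onto the first $n$ eigenfunctions, and put $P^\perp=1-P$ and

$$D=P(1-\Gamma)P+P^\perp\Gamma P^\perp\ge0 .$$

Separating the indices with $|j-n|\le cn$ in (12), for arbitrarily small $c$, gives

$$\operatorname{tr}D=\sum_j|\gamma_j-\mathbf 1_{j<n}|=o(n).$$

*Step 2: comparison with the GUE in two short windows.* Let $\Psi_0$ be the exterior product of the first $n$ eigenfunctions. Its square is the GUE eigenvalue density, proportional to $\Pi(x)^2e^{-n|x|^2/2}$. The associated point process is determinantal with kernel $P(x,x')$. For distinct $x,x'\in(-2,2)$, the classical asymptotics of Hermite functions and the Christoffel–Darboux formula [3] give

$$\frac1nP\Big(x+\frac un,x+\frac {u'}n\Big)\to\frac{\sin\pi\sigma(x)(u-u')}{\pi(u-u')},\qquad\frac1nP\Big(x+\frac un,x'+\frac {u'}n\Big)\to0, \tag{13}$$

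locally uniformly in $u,u'$.

Fix $L>0$ and let $A=[x,x+L/n]\cup[x',x'+L/n]$. By (13), the GUE points in these two windows, rescaled to $[0,L]$, converge to independent sine processes of intensities $\sigma(x)$ and $\sigma(x')$. The convergence holds in total variation: the Janossy densities converge pointwise, by their inclusion–exclusion series and Hadamard's inequality, and Scheffé's lemma applies.

Let $e_j$ be an orthonormal eigenbasis of $\mathbf 1_AP\mathbf 1_A$ on $L^2(A)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. By (13), each $\lambda_j$, and also their sum, converges to the corresponding quantity for the direct sum of two sine operators on $[0,L]$. All eigenvalues of this limit lie in $(0,1)$, because the Fourier transform of a nonzero compactly supported function cannot vanish on an interval.

Fix $J$. For large $n$ the vectors

$$u_j=\frac{Pe_j}{\sqrt{\lambda_j}}\quad(j\le J),\qquad u_j'=\frac{P^\perp e_j}{\sqrt{1-\lambda_j}}\quad(j\le J),\qquad e_j\quad(j>J)$$

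are orthonormal, since $(e_i|Pe_j)=\lambda_j\delta_{ij}$. They span a closed space $\mathcal K\supset L^2(A)$. Consider

$$\mathcal H=\{u_1\wedge\dots\wedge u_J\wedge\Xi:\ \Xi\in{\textstyle\bigwedge^{n-J}}\mathcal K^\perp\}.$$

In the factorization $\bigwedge L^2(\mathbb R)=\bigwedge\mathcal K\otimes\bigwedge\mathcal K^\perp$, multiplication by a function of the point configuration in $A$ acts on the first factor only. Therefore all unit vectors of $\mathcal H$ give the same law to the configuration in $A$.

A basis product fails to lie in $\mathcal H$ only if it omits some $u_j$, or contains some $u'_j$, or contains some $e_j$ with $j>J$. Hence

$$\operatorname{dist}(\Psi,\mathcal H)^2\le\sum_{j\le J}\big[(u_j|(1-\Gamma)u_j)+(u'_j|\Gamma u'_j)\big]+\sum_{j>J}(e_j|\Gamma e_j).$$

Put $d_n(x,x')=\operatorname{tr}(\mathbf 1_AD\mathbf 1_A)$. Since $\Gamma\le2P\Gamma P+2P^\perp\Gamma P^\perp\le2P+2D$, we obtain

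$$\operatorname{dist}(\Psi,\mathcal H)^2\le\Big(\frac1{\lambda_J}+\frac1{1-\lambda_1}+2\Big)d_n(x,x')+2\sum_{j>J}\lambda_j .$$

The same bound holds for $\Psi_0$, for which $D=0$. So the laws of the configuration in $A$ under $\Psi^2$ and $\Psi_0^2$ differ in total variation by at most $C$ times the square root of the right side.

The integral of $d_n$ over $(-2,2)^2$ is at most $8L\operatorname{tr}D/n\to0$. Every subsequence thus has a further subsequence along which $d_n\to0$ almost everywhere, and it suffices to work along this one. Let $n\to\infty$ and then $J\to\infty$. For almost all $(x,x')$, the rescaled points of $\eta$ in the two windows converge in total variation to the same two independent sine processes.

*Step 3: the gaps.* Let $\tau$ be continuous with compact support in $(-2,2)\times(0,\infty)^l$, and put

$$W_x=\sum_{i\le n-l:\ x\le\eta_i<x+1/n}\tau\big(x,\ n(\eta_{i+1}-\eta_i),\dots,n(\eta_{i+l}-\eta_{i+l-1})\big).$$

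On the support of $\tau$ the gaps are bounded above and away from zero. So $W_x$ is uniformly bounded, and it depends only on the points in $[x,x+L/n]$ for a fixed $L$. By uniform continuity, $\int W_x\,dx$ differs by $o(1)$ from the integral of $\tau$ against the empirical distribution formed from $\eta$.

Put $\overline W(x)=\sigma(x)\,E\tau(x,\gamma/\sigma(x))$. By Step 2 and the definition of the Palm law,

$$EW_x\to\overline W(x),\qquad EW_xW_{x'}\to\overline W(x)\overline W(x')$$

almost everywhere. Hence $\int W_x\,dx\to\int\overline W$ in mean square. The proposed limit is a probability measure on $(-2,2)\times(0,\infty)^l$, so this proves weak convergence in probability for $\eta$.

To return to $\theta$, use (7). The mean square over $i$ of $\eta_i-y_i$ is at most $(Kn^{3/2}+|Z|)^2/t^2$. The mean square of the difference between the rescaled gaps of $\eta$ and of $y$ is at most $(2K^2+8|Z|^2/n)/s^2$. Both tend to zero in probability, which proves the first assertion.

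*Step 4: the edge.* Let $t\ge n^{7/2}\log n$, so that $n^2\varepsilon\to0$. Write $\psi_1=\psi_\parallel+\psi_\perp$, where $\psi_\parallel$ is the orthogonal projection onto the functions of the form $a(|y|)\Pi(y)$.

The Dirichlet eigenfunctions of $T\mathcal A$ are Bessel functions times antisymmetric harmonic polynomials, and $\Pi$ is, up to a factor, the only such polynomial of lowest degree [12, Section 2]. The eigenfunctions not of the form $a(|y|)\Pi(y)$ therefore have eigenvalues at least $k_{\nu+1}^2/T^2$. Moreover $k_{\nu+1}^2\ge k_\nu^2+2\nu$, because $k_\nu^2$ is the lowest Dirichlet eigenvalue of $-d^2/dr^2+(\nu^2-\frac14)r^{-2}$ on $(0,1)$. By (11),

$$k_\nu^2\|\psi_1\|_2^2+2\nu\|\psi_\perp\|_2^2\le T^2\|\nabla\psi_1\|_2^2\le k_\nu^2(1+C\varepsilon).$$

Thus $\|\psi_\perp\|_2^2\le Cn^2\varepsilon\to0$.

It follows that $Y/|Y|$ is within $o(1)$ in total variation of the law proportional to $\Pi^2$ on the unit sphere in $\mathcal C$. This is the law of $\mu/|\mu|$, where $\mu$ is the ordered GUE spectrum. Now $n|\mu|^2$ is chi-square with $n^2$ degrees of freedom, and $n^{2/3}(\mu_n-2)$ has the Tracy–Widom limit [23]. So $n^{2/3}(\sqrt n\,Y_n/|Y|-2)$ has that limit too.

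The first inequality in (12) holds for every dilation of $Y$. Optimizing the dilation gives $4\|\nabla\psi\|_2^2\,E|Y|^2\ge n^4$. Together with (11) and $E|Y-\theta|^2\le C\varepsilon^2t^2$, this yields $E|\theta|^2\ge t^2(1-Cn^{-4/3})$. As $|\theta|\le t$, both $|\theta|/t$ and $|Y|/t$ are $1+O_P(n^{-4/3})$. Finally $\sqrt n\,|Y_n-\theta_n|/t=O_P(n^{-3/2})$, and the result follows. $\square$

## 3. The minimax risk and the construction of asymptotically minimax estimators

For bounded $s$ we work with boxes instead of eigenfunctions. We use four elementary properties of $\rho$ on compact sets.

- It is monotone under inclusion.
- It depends only on the isometry class of the set, by sufficiency.
- It is additive on products, as one sees from the product of least favorable priors.
- It satisfies $\rho(c\Omega)\le c^2\rho(\Omega)$ for $c\ge1$, since reducing the noise cannot increase the minimax risk.

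Our estimators combine the minimax estimators of many products of boxes. The following lemma joins two known devices: splitting a Gaussian observation (Nemirovski [18]) and exponential weighting (Leung and Barron [13], Dalalyan and Tsybakov [9]).

**LEMMA 3.1.** – *Let each of $B_1,\dots,B_N$ be a compact convex set or the whole space, and let $M\ge1$. There is an estimator $\delta$ such that, for every $j$ and every $\theta\in B_j$,*

$$R(\delta,\theta)\le(1+1/M)\rho(B_j)+8M\log N .$$

*Proof.* – Let $Z'$ be an independent standard normal vector. Then $U=X+Z'/\sqrt M$ and $U'=X-\sqrt MZ'$ are independent, with mean $\theta$ and coordinate variances $1+1/M$ and $1+M$. A contracted copy of a convex set is a translate of one of its subsets. By scaling, there is therefore an estimator $a_j=a_j(U)$ with risk at most $(1+1/M)\rho(B_j)$ on $B_j$.

Let $\hat a$ be the average of the $a_j$ with weights proportional to $\exp\{-|U'-a_j|^2/(4(1+M))\}$. The inequality of [9] for fixed vectors $a_j$ states that

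$$E\big(|\hat a-\theta|^2\mid U\big)\le\min_j|a_j-\theta|^2+4(1+M)\log N .$$

Take $\delta=E(\hat a\mid X)$. $\square$

**LEMMA 3.2.** – *The limit (4) exists. The function $f$ is concave and nondecreasing, $f'(0)=1$, and $f(p)<p$ for $p>0$. The limit $\kappa$ exists in $(0,\infty)$, and $f(p)\le\kappa p^{1/3}$. With $F(m,L)=Lf(m/L)$, we have for all integers $m,M\ge1$ and all $L>0$*

$$0\le F(m,L)-b(m,L)\le\frac CMF(m,L)+CM^2\log(2mM). \tag{14}$$

*Proof.* – Placing one box after another gives

$$b(m+m',L+L')\ge b(m,L)+b(m',L').$$

By Fekete's lemma, $T^{-1}b(\lfloor Tx\rfloor,TL)$ converges to its supremum as $T\to\infty$. This limit $F(x,L)$ is homogeneous and superadditive, hence concave, and $b(m,L)\le F(m,L)\le m$. Since $b(1,L)\to1$, we get $f'(0)=1$. In particular $F$ is 1-Lipschitz in its first variable.

If $f(p)=p$ for some $p>0$, then $b(n,n/p)=n-o(n)$. This box lies in $sn^{3/2}\mathcal A$ for every $s\ge1/p$, which contradicts the lower bound in (10) for a large fixed $s$.

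Vectors that are constant on consecutive groups of $j$ coordinates show that $b(jm,L)\ge b(m,\sqrt jL)$. Hence $f(j^{3/2}p)\ge j^{1/2}f(p)$ for every integer $j\ge1$. As $f$ is monotone, $p^{-1/3}f(p)$ converges to its supremum $\kappa$. This is finite by Zhang's bound [26] for isotonic regression, which gives $b(m,L)\le C\big((mL^2)^{1/3}+\log(2m)\big)$.

It remains to prove the upper bound in (14). Let $\theta$ lie in the box with parameters $(Nm,NL)$. Cut the index set after every $\lceil m/M\rceil$ coordinates. Divide $[0,NL]$ into $NM$ equal intervals, and cut again whenever $\theta$ passes from one of them to another. This produces at most $2NM$ blocks.

Let $m_j$ be the size of block $j$. Enclose its values in the smallest interval with endpoints in $(L/M^2)\mathbb Z$, and let $L_j$ be the length of that interval. Then

$$m_j\le m/M+1,\qquad L_j\le L/M,\qquad\sum m_j=Nm,\qquad\sum L_j\le NL(1+4/M).$$

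Thus $\theta$ belongs to a product of translated boxes whose minimax risk is $\sum b_j$, where $b_j=b(m_j,L_j)\le F(m,L)/M+1$.

Such a product is specified by the $m_j$, the $L_j$ and the left endpoints. The endpoints form a nondecreasing sequence of at most $2NM$ terms in a set of $NM^2+1$ points. So the logarithm of the number of possible products is at most $CNM\log(2mM)$.

To bound $\sum b_j$, maximize $\sum x_jb_j$ over $x_j\ge0$ subject to $\sum x_jm_j\le m$ and $\sum x_jL_j\le L$. The constant vector $x_j=1/(N(1+4/M))$ is feasible. The maximum is attained at a vertex, which has at most two nonzero entries. At that vertex, superadditivity gives $\sum\lfloor x_j\rfloor b_j\le b(m,L)$. Hence

$$\sum b_j\le N(1+4/M)\big(b(m,L)+2F(m,L)/M+2\big).$$

Lemma 3.1 now yields

$$\frac{b(Nm,NL)}N\le\Big(1+\frac9M\Big)\Big(b(m,L)+\frac{2F(m,L)}M+2\Big)+CM^2\log(2mM).$$

Letting $N\to\infty$ and using $b\le F$ gives (14). $\square$

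We next solve (5). For $y>0$ put $f^*(y)=\max_{p\ge0}(f(p)-yp)$, and let $Q(y)$ be the smallest maximizer. The function $Q$ is nonincreasing, the maximizer is unique except for countably many $y$, and $(f^*)'=-Q$ almost everywhere. By Lemma 3.2, $Q>0$ on $(0,1)$, $Q=0$ on $[1,\infty)$, and $Q(y)\to0$ as $y\uparrow1$.

As $y\to0$, the concave functions $q\mapsto y^{1/2}f(y^{-3/2}q)$ converge to $\kappa q^{1/3}$. Therefore

$$Q(y)\sim c_0y^{-3/2},\qquad f^*(y)\sim2c_0y^{-1/2},\qquad c_0=(\kappa/3)^{3/2}. \tag{15}$$

**LEMMA 3.3.** – *For each $s>0$ there are $\alpha\in(0,1)$ and $\beta>0$ such that $p_s(u)=Q(\alpha+\beta u^2)$ is the unique maximizer in (5). Every probability density $p$ with finite second moment satisfies*

$$\int f(p)=\Phi(s)+\beta\Big(\int u^2p-s^2\Big)-\Delta_s(p), \tag{16}$$

*where*

$$\Delta_s(p)=\int\big[f^*(\alpha+\beta u^2)+(\alpha+\beta u^2)p(u)-f(p(u))\big]\,du$$

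*has a nonnegative integrand. Moreover $\beta s^2\le\Phi(s)$, and $\beta$ is bounded away from zero when $s$ is bounded. As $s\to0$, we have $\alpha\to0$ and*

$$\sqrt\beta\sim\frac{2c_0}\alpha,\qquad\beta s^2\sim\frac{\alpha\Lambda}2,\qquad\Phi(s)\sim\frac32\alpha\Lambda\sim\kappa(s\Lambda)^{2/3}. \tag{17}$$

*Proof.* – For $j=0,2$ put $A_j(\alpha)=\int u^jQ(\alpha+u^2)\,du$. These functions are positive and continuous on $(0,1)$. By (15), as $\alpha\to0$,

$$A_0\sim2c_0/\alpha,\qquad A_2\sim c_0\log(1/\alpha),\qquad\int f^*(\alpha+u^2)\,du\sim2c_0\log(1/\alpha).$$

Thus $A_2/A_0^3\to0$ as $\alpha\to0$. A nonnegative function bounded by $Q(\alpha)$, with integral $A_0$, has second moment at least $A_0^3/(12Q(\alpha)^2)$. Thus $A_2/A_0^3\to\infty$ as $\alpha\to1$.

Choose $\alpha$ with $A_2/A_0^3=s^2$, and put $\beta=A_0^2$. Then $p_s$ has mass $1$ and second moment $s^2$. If $s$ is bounded, $\alpha$ stays away from $1$, and so $\beta$ stays away from $0$.

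By the definition of $\Delta_s$,

$$\int f(p)=\alpha+\beta\int u^2p+\int f^*(\alpha+\beta u^2)\,du-\Delta_s(p).$$

Since $\Delta_s(p)=0$ exactly when $p=p_s$ almost everywhere, $p_s$ is the unique maximizer and

$$\Phi(s)=\alpha+\beta s^2+\int f^*(\alpha+\beta u^2)\,du .$$

This gives (16) and $\beta s^2\le\Phi(s)$.

If $s\to0$, then necessarily $\alpha\to0$, and $s^2\sim\alpha^3\log(1/\alpha)/(8c_0^2)$. Hence $\log(1/\alpha)\sim\Lambda$, and substitution gives (17). $\square$

Note that $\Phi\le1$, and that $\Phi$ is nondecreasing and concave in $s^2$, hence continuous.

*Proof of Theorem 1.2.* – Let $1\le M\le n$ be an integer. Take the breakpoints $0$ and $\pm n^{-2}(1+1/M)^j$, $j\ge0$, stopping at the first ones beyond $\pm n^3$. They define at most $CM\log n$ cells $I_j$. Two points of one cell satisfy $x'^2\le(1+1/M)^2x^2+n^{-4}$.

For nonnegative integers $m_j$ with sum $n$, consider the ordered vectors whose successive groups of $m_j$ coordinates lie in the closed cells $I_j$. This set is a product of translated boxes, with minimax risk $\sum b(m_j,|I_j|)$. The logarithm of the number of such sets is at most $CM\log^2n$. Let $\delta^M$ be the estimator that Lemma 3.1 associates with these sets together with $\mathbb R^n$. It does not depend on $t$.

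Fix $s_1$. Suppose that $1\le t\le s_1n^{3/2}$ and that $n$ is large, depending on $s_1$. Put $V=n\Phi(s)$.

*Upper bound.* For $\theta\in t\mathcal A$ let $m_j$ count its coordinates in $I_j$, with a fixed convention at the endpoints. Define the histogram $h_\theta(u)=m_j/|I_j|$ for $nu\in I_j$. It is a probability density with $\int u^2h_\theta\le(1+4/M)s^2$. By Lemma 3.1, the inequality $b\le F$, and (16),

$$\begin{aligned}R(\delta^M,\theta)&\le(1+1/M)\,n\int f(h_\theta)+CM^2\log^2n\\&\le(1+9/M)V-n\Delta_s(h_\theta)+CM^2\log^2n .\end{aligned} \tag{18}$$

*Lower bound.* The function $p_s(x/n)$ vanishes for $|x|\ge n/\sqrt\beta$, so the cells cover its support. Put $m_j=\lfloor\int_{I_j}p_s(x/n)\,dx\rfloor$. Consider the product of boxes with $m_j$ coordinates in $I_j$ and the remaining coordinates equal to zero, placed in the middle. It lies in $(1+4/M)^{1/2}t\mathcal A$. Hence

$$(1+4/M)\rho(n,t)\ge\sum b(m_j,|I_j|).$$

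By Jensen's inequality and the Lipschitz property of $F$, we have $\sum F(m_j,|I_j|)\ge V-CM\log n$. Applying (14) in each occupied cell gives

$$\rho(n,t)\ge V-C\big(V/M+M^3\log^2n\big). \tag{19}$$

*Conclusion.* If $t/\log^2n\to\infty$, then $V/\log^2n\to\infty$. This follows from (17) when $t\le n$, and from monotonicity otherwise. Choose $M=\lceil(V/\log^2n)^{1/4}\rceil$, which tends to infinity. Average (18) over a least favorable prior $G$ and compare with (19). We get

$$\Big|\frac{\rho(n,t)}{n\Phi(s)}-1\Big|\le\frac CM,\qquad E_G\,\Delta_s(h_\theta)\le\frac{C\Phi(s)}M. \tag{20}$$

This proves $\rho(n,t)\sim n\Phi(s)$ for bounded $s$, and (6) follows from (17).

Letting $n\to\infty$ in (10), with $s\ge2$ fixed, now gives

$$\frac{1-C\sqrt{\log s}/s}{s^2}\le1-\Phi(s)\le\frac1{1+s^2}. \tag{21}$$

So when $s\to\infty$, both $\rho(n,t)/n$ and $\Phi(s)$ tend to $1$. The equivalence for arbitrary sequences follows by passing to subsequences.

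Finally let $\delta_n=\delta^M$ with $M=\lceil\log\log n\rceil$. For $\log^3n\le t\le s_1n^{3/2}$ we have $V\ge C^{-1}\log^{8/3}n$, so (18) bounds the risk by $(1+o(1))\rho(n,t)$, uniformly. For $t>s_1n^{3/2}$ with $s_1\ge2$, the candidate $\mathbb R^n$ bounds the risk by $n(1+o(1))$, while $\rho(n,t)\ge n(1-C/s_1^2)$ by (10). Let $s_1\to\infty$. $\square$

*Remark.* – Some lower bound on $t$ is necessary. Since $\rho(n,t)\le t^2$, formula (6) fails when $t^2=o(\log n)$. The estimator $\delta_n$ is built from the minimax estimators of boxes, and we make no claim about the cost of computing it.

## 4. Least favorable prior distributions at and below the critical radius

The second inequality in (20) says that the histogram of a least favorable $\theta$ nearly solves (5). We now deduce that it is close to the solution. We keep the value of $M$ used in (20).

A cell containing $x$ has length at most $|x|/M+n^{-2}$. At the scales considered below, the histogram and the empirical distribution therefore have the same weak limit, and it suffices to treat $h_\theta$.

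*Proof of Theorem 1.1(ii).* – By the first line of (18), by (20) and by the continuity of $\Phi$,

$$E_G\int f(h_\theta)\ge\Phi(s_0)-o(1).$$

Also $\int u^2h_\theta\le s_0^2+o(1)$. So (16), applied at $s_0$, gives $E_G\Delta_{s_0}(h_\theta)\to0$.

For almost every $u$, the integrand of $\Delta_{s_0}$ is a nonnegative convex function of $p(u)$ whose only zero is $p_{s_0}(u)$. Hence $h_\theta\to p_{s_0}$ in measure, for the product of $G$ with Lebesgue measure on any bounded interval. Both functions are probability densities, so

$$E_G\|h_\theta-p_{s_0}\|_1=2E_G\int(p_{s_0}-h_\theta)_+\to0 .$$

Since $y_i=\theta_i/(ns)$, this is the stated convergence.

Suppose that $p_{s_0}$ were a semicircle density, and let $\alpha_0$ be its multiplier. Then $Q(y)=c\sqrt{1-y}$ on $(\alpha_0,1)$ for some $c>0$. On this interval $f^*(y)=\int_y^1Q$, and so

$$f(Q(y))=f^*(y)+yQ(y)=Q(y)-Q(y)^3/(3c^2).$$

The ratio $A_2/A_0^3$ is bounded on $(0,\alpha_0]$, so every sufficiently large $s$ has $\alpha>\alpha_0$. For such $s$, $p_s$ is the semicircle density of variance $s^2$, and hence $1-\Phi(s)=c'/s^2$ with $c'$ independent of $s$. The left inequality in (21) forces $c'\ge1$, and the right one forces $c'<1$. This is a contradiction. $\square$

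*Proof of Theorem 1.1(iii).* – Let $\alpha,\beta$ correspond to $s$. Put $a=\sqrt{\alpha/\beta}$ and $q_\theta(x)=\alpha^{3/2}h_\theta(ax)$. The substitution $u=ax$ gives

$$\sqrt\beta\,\Delta_s(h_\theta)=\int\Big[\sqrt\alpha\,f^*\big(\alpha(1+x^2)\big)+(1+x^2)q_\theta-\sqrt\alpha\,f(\alpha^{-3/2}q_\theta)\Big]\,dx .$$

By (17) and (20), the expectation of the left side is at most $C\Lambda/M$. This tends to zero, because $\Lambda\le\log n$ and

$$\Big(\frac M\Lambda\Big)^4\ge\frac{(t\Lambda)^{2/3}}{C\Lambda^4\log^2n}\ge\frac1C\Big(\frac t{\log^8n}\Big)^{2/3}\to\infty .$$

The integrand is nonnegative. By (15) and $f(p)\le\kappa p^{1/3}$, on each bounded interval it is at least

$$\big[2c_0(1+x^2)^{-1/2}+(1+x^2)q_\theta-\kappa q_\theta^{1/3}\big]-o(1),$$

uniformly in $x$ and $\theta$. The bracket is a nonnegative convex function of $q_\theta$, and its only zero is

$$q_0(x)=c_0(1+x^2)^{-3/2}.$$

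Thus $q_\theta\to q_0$ in measure on bounded intervals, in the same sense as before. The total masses also agree in the limit:

$$\int q_\theta=\alpha\sqrt\beta\to2c_0=\int q_0 .$$

Therefore $E_G\|q_\theta-q_0\|_1\to0$.

Consequently the empirical distribution of the $\theta_i/(na)$ tends to the law with density $\frac12(1+x^2)^{-3/2}$. By (17), $na\sim t\sqrt{2/(n\Lambda)}$. Hence $\sqrt\Lambda\,y_i=(\sqrt2+o(1))\,\theta_i/(na)$, and the limiting density of these numbers is $(2+x^2)^{-3/2}$. $\square$

*Remark.* – Among sequences with $t/\log^8n\to\infty$, Theorem 1.1 shows that the $y_i$ obey the semicircle law if and only if $t/n^{3/2}\to\infty$. We do not claim that the powers of $\log n$, or the exponent $7/2$ at the edge, are the best possible. The gap statistics for bounded $s$ and the value of $\kappa$ are not determined here.
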